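\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\step}[2]{\smallskip\noindent\textit{\underline{Step #1}: #2.}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}

\subjclass[2020]{35F21, 35Q84, 35Q89, 41A25, 49N80}
\keywords{Mean Field Games; vanishing viscosity; strong convergence; Fokker--Planck equation; nonlocal coupling}

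\begin{document}

\title[Strong vanishing viscosity limit for MFG]{Strong convergence of the density in the vanishing viscosity limit of monotone Mean Field Games with smoothing coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the vanishing viscosity limit of Mean Field Games on the torus, with a uniformly convex Hamiltonian and monotone couplings that are Lipschitz from $(C^2)^*$ to $C^2$. Suppose that the Hamiltonian and the couplings have regularity $W^{s,\infty}$, $2<s\le4$, and that the initial density is bounded. We prove that the densities converge strongly in $L^q$, $q<\infty$, uniformly in time. If the initial density also has bounded variation, the $L^1$ error is $O(\e^{1-2/s}|\log\e|)$. The dimension and the time horizon are arbitrary, and the value function may have shocks. Examples show that the exponent $1-2/s$ is optimal, that $1/2$ cannot be exceeded for analytic data, and that there is no $L^1$ rate for $s=2$.
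\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the behaviour as $\e\to0$ of the Mean Field Game (MFG) system of Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC},
\begin{equation}\label{mfg}\tag{MFG$_\e$}
\begin{cases}
-\partial_tu_\e-\e\Delta u_\e+H(x,Du_\e)=F[m_\e(t)]&\text{in }(0,T)\times\T^d,\\
\partial_tm_\e-\e\Delta m_\e-\dive(m_\e D_pH(x,Du_\e))=0&\text{in }(0,T)\times\T^d,\\
u_\e(T)=G[m_\e(T)],\qquad m_\e(0)=m_0&\text{in }\T^d.
\end{cases}
\end{equation}
Here $u_\e$ is the value function of a player, $m_\e$ is the density of the population, and $m_0$ is a bounded probability density. We write $(u,m)$ for the solution with $\e=0$. In general $Du$ is discontinuous, and its discontinuities open regions of vacuum, at whose boundary $m$ may jump. We ask whether $m_\e$ still converges to $m$ strongly, and how fast.

\subsection{Assumptions and well-posedness}
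Fix $s\in(2,4]$. By $W^{s,\infty}$ we mean $C^{j,s-j}$, where $j$ is the largest integer smaller than $s$. We assume that, for some $\theta,C_H>0$,
\begin{equation}\label{H}\tag{H}
\begin{gathered}
H\in W^{s,\infty}_{\rm loc}(\T^d\times\R^d),\qquad \theta I\le D^2_{pp}H\le\theta^{-1}I,\\
|D_xH|+|D^2_{xx}H|\le C_H(1+|p|^2),\qquad |D^2_{px}H|\le C_H(1+|p|).
\end{gathered}
\end{equation}
Let $\|\nu\|_{-2}=\sup\{\int\varphi\de\nu:\|\varphi\|_{C^2(\T^d)}\le1\}$. We require of $F$, and likewise of $G$, that for all probability measures $m_1,m_2$
\begin{align}
&\|F[m_1]\|_{W^{s,\infty}(\T^d)}\le C_F,\label{A1}\tag{A1}\\
&\|F[m_1]-F[m_2]\|_{C^2(\T^d)}\le C_F\|m_1-m_2\|_{-2},\label{A2}\tag{A2}\\
&\int_{\T^d}(F[m_1]-F[m_2])\de(m_1-m_2)\ge0.\label{A3}\tag{A3}
\end{align}
Then \eqref{mfg} has a unique solution for each $\e\in[0,1]$. For $\e=0$ this means that $u$ is a viscosity solution and $m\ge0$ is a bounded distributional solution. Moreover $Du_\e$ and $m_\e$ are bounded uniformly in $\e\in[0,1]$. See \cite[Theorems 1.7 and 1.8]{CP} and \cite[Section 4]{CG}.

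\subsection{Known results on the vanishing viscosity limit}
For a single Hamilton--Jacobi equation with uniformly convex Hamiltonian and semiconcave data, the optimal uniform rate is $\e|\log\e|$. This is due to Cirant and Goffi \cite{CirG} and to Chaintron and Daudin \cite{CD}. Expansions in $\e$ in regions where the limit is smooth go back to Fleming \cite{Fl}.

For MFGs with nonlocal coupling, Tang and Zhang \cite{TZ} obtained the rate $\e^{1/4}$ for $u_\e$. Yu, Du and Tang \cite{YDT} obtained $\e^{1/2}$ for $u_\e$, for $Du_\e$ and for the Wasserstein distance $W_2(m_\e,m)$. They allow non-separable Hamiltonians, and their solutions have bounded Hessian. The closest work to ours is that of Ciampa and Goffi \cite{CG}. They consider couplings that are bounded in $W^{2,\infty}$ and satisfy
\begin{equation}\label{F1}\tag{F1}
\|F[m_1]-F[m_2]\|_\infty^2\le C\int_{\T^d}(F[m_1]-F[m_2])\de(m_1-m_2),
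\end{equation}
or an $L^1$ variant of it. Under \eqref{F1}, their main result \cite[Theorem 4.6]{CG} gives the rate $\e^{1/2}$ for $u_\e$ in $L^\infty$ and $\e^{1/4}$ for $Du_\e$ in $L^\infty_tL^2_x$. It also gives $W_2(m_\e,m)\le C\e^{1/8}$ provided that $D^2u_\e$ is uniformly bounded, which excludes shocks.

These results control the density in weak topologies only. Strong convergence is raised in \cite[Section 3.1]{CG} and left aside, because it appears to need strong convergence of the divergence of the drift. At a shock this divergence is a singular measure, so results for Sobolev drifts such as \cite{BCC} do not apply. For expansive one-sided Lipschitz drifts, Lions and Seeger \cite[Theorem 4.3]{LS} prove weak convergence of the viscous densities. We know of no earlier strong rate for $m_\e$ with nonlocal coupling in the presence of shocks.

\subsection{Main contributions}
\begin{itemize}
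\item Under \eqref{H} and \eqref{A1}--\eqref{A3}, $m_\e\to m$ in $L^q$ for all $q<\infty$, uniformly in time. If also $m_0\in BV$, then
\[
\sup_{t\in[0,T]}\|m_\e(t)-m(t)\|_{L^1(\T^d)}\le C\e^{1-2/s}|\log\e|.
\]
This is Theorem \ref{main}. It uses neither \eqref{F1} nor a bound on $D^2u_\e$. For $m_0\in BV$ the proof also improves the three exponents of \cite{CG}.
\item The exponent $1-2/s$ is optimal for every $s\in(2,4]$, and the error can be of order at least $\sqrt\e$ for analytic data (Proposition \ref{sharp}). We do not know whether the logarithm is needed.
\item Some regularity beyond that of \cite{CG} is necessary for a rate: for $s=2$ the $L^1$ error can decay arbitrarily slowly. Condition \eqref{A2} is also absent from \cite{CG}, but it holds for the model coupling considered there. For smooth $H,F,G$ and $m_0\in BV$ it can be replaced by \eqref{F1}, and every exponent below $1/2$ is then reached (Corollary \ref{corF1}).
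\end{itemize}

Since $m_\e$ and $m$ have the same mass, it is enough to bound $m_\e/m$ from below along most optimal trajectories. A one-sided bound is combined with equality of masses in a similar way in Berman's work on Bergman densities \cite{Be}. We obtain the lower bound by integrating $\log m_\e$ against a Gaussian that follows the trajectory, a form of the logarithmic transformation used for transition densities in \cite{Sh}. The divergence of the drift is then integrated by parts onto the Gaussian. The main work is to expand the viscous drift on the ellipsoid where this Gaussian lives, with explicit dependence on the degeneracy of the trajectory (Lemma \ref{key}).

\section{Preliminaries}
Throughout,
\[
0<\e\le\tfrac13,\qquad \eta:=\e|\log\e|\in[\e,1],\qquad \bar s:=\min\{s,3\}.
\]
Functions on $\T^d$ are regarded as periodic functions, and curves take values in $\R^d$. In Sections 2 and 3 the constants $c,C>0$ depend only on $d,T,s,H,C_F$.

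Let $R_0$ bound $|Du_\e|$ and $|Du|$. We may replace $H$ by $\chi(p)H(x,p)+K\chi_1(p)$. Here $\chi$ is a cutoff equal to $1$ for $|p|\le R_0+1$, and $K$ is large. The function $\chi_1$ is smooth and convex, vanishes for $|p|\le R_0$, is uniformly convex for $|p|\ge R_0+1$, and has bounded derivatives of every order $\ge2$. The solutions do not change. After decreasing $\theta$, we thus assume that
\[
D_xH\in L^\infty,\qquad D^2H\in W^{s-2,\infty}(\T^d\times\R^d),\qquad D^2_{pp}H\ge\theta I.
\]
The Lagrangian $L(x,v)=\max_p\{-p\cdot v-H(x,p)\}$ then satisfies $D^2L\in W^{s-2,\infty}$. If $v=-D_pH(x,p)$, then $p=-D_vL(x,v)$ and $D_xL(x,v)=-D_xH(x,p)$.

A \emph{cost} is a pair $(f,g)$ with $f\in C([0,T];C^2(\T^d))$ and $\|f(t)\|_{W^{s,\infty}},\|g\|_{W^{s,\infty}}\le C_F$. Given a cost, let $V_\e$ solve
\begin{equation}\label{hj}
-\partial_tV_\e-\e\Delta V_\e+H(x,DV_\e)=f,\qquad V_\e(T)=g,
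\end{equation}
and let $V$ be the viscosity solution for $\e=0$. Define the action and the Hamiltonian field by
\[
\cA_t(\xi,v)=\int_t^T\big[L(\xi_r,v_r)+f(r,\xi_r)\big]\de r+g(\xi_T),\qquad \Xi(r,x,p)=(-D_pH,\ D_xH-Df).
\]
We identify a curve $\omega$ with the pair $(\omega,\dot\omega)$, and a vector of $\R^d$ with a constant curve. The following facts are classical, see \cite{CS,CP}.
\begin{itemize}
\item $V_\e$ and $V$ are Lipschitz in $x$ and satisfy $D^2V_\e,D^2V\le C_0I$, uniformly in $\e$. In particular their Hessians have bounded total mass at each time. Also $V_\e\to V$ uniformly.
\item $V(t,y)=\min\{\cA_t(\omega):\omega_t=y\}$. A minimizer is $C^1$, and with $p=-D_vL(\omega,\dot\omega)$ the pair $(\omega,p)$ is an integral curve of $\Xi$ with $p_T=Dg(\omega_T)$. Two minimizers on $[0,T]$ that meet at a positive time coincide.
\item If $V(0,\cdot)$ is differentiable at $x$, the minimizer $\gamma^x$ from $(0,x)$ is unique, and $p_0=DV(0,x)$.
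\end{itemize}
We denote by $(\gamma_t)_\#$ the push-forward under $x\mapsto\gamma^x_t$. A bounded solution $\rho\ge0$ of the continuity equation with drift $-D_pH(x,DV)$ satisfies
\begin{equation}\label{push}
\rho(t)=(\gamma_t)_\#\rho(0).
\end{equation}
Indeed, by the superposition principle \cite[Theorem 8.2.1]{AGS}, $\rho$ is carried by integral curves of the drift. As $\rho$ is bounded, $V$ is differentiable along almost every such curve at almost every time. The chain rule then shows that these curves are minimizers.

For $\e>0$, parabolic regularity gives $V_\e\in C([0,T];C^2)$, and $V_\e,DV_\e,D^2V_\e\in W^{1,2}_q$ locally in $[0,T)$ for all $q<\infty$. So It\^o's formula applies to these functions. Let $W$ be a Brownian motion with $W_t=0$, and set
\begin{equation}\label{sde}
\de X_r=-D_pH(X_r,P_r)\de r+\sqrt{2\e}\de W_r,\qquad P_r=DV_\e(r,X_r),\qquad X_t=y.
\end{equation}
Differentiating \eqref{hj} gives
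\begin{equation}\label{XP}
\de(X_r,P_r)=\Xi(r,X_r,P_r)\de r+\sqrt{2\e}\,\big(\mathrm dW_r,\ D^2V_\e(r,X_r)\de W_r\big).
\end{equation}
By semiconcavity we can fix $C_1$ such that $N_\e:=C_1-\Delta V_\e\ge1+|D^2V_\e|$. Note that $\int_{\T^d}N_\e(t,y)\de y=C_1$. We shall twice use the implication
\begin{equation}\label{ode}
n\ge1,\quad \dot n\le-cn^2+C\ \text{ on }[t,T)\quad\Longrightarrow\quad n(r)\le\frac{C}{r-t+1/n(t)},
\end{equation}
which follows from $(1/n)'\ge c-C/n$.

The $\e|\log\e|$ estimate in the next lemma is that of \cite{CirG,CD}. We include a proof by Evans' adjoint method \cite{Ev}, since we need its intermediate bounds.

\begin{lem}\label{visc}
For the process \eqref{sde},
\begin{align}
\E\int_t^T|D^2V_\e(r,X_r)|^2\de r&\le CN_\e(t,y),\label{v1}\\
\E\int_t^T|D^2V_\e(r,X_r)|\de r&\le C\min\{|\log\e|,\,1+\log N_\e(t,y)\}.\label{v2}
\end{align}
Moreover $\|V_\e-V\|_\infty\le C\eta$ and $\|DV_\e(t)-DV(t)\|_{L^{4/3}}\le C\sqrt\e$ for all $t$.
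\end{lem}

\begin{proof}
Let $\mathcal L=\partial_t-D_pH(x,DV_\e)\cdot D+\e\Delta$. The Laplacian of \eqref{hj} gives $\mathcal L\Delta V_\e\ge\frac\theta2|D^2V_\e|^2-C$, hence $\mathcal LN_\e\le-cN_\e^2+C$. It\^o's formula yields \eqref{v1}. By Jensen's inequality, \eqref{ode} applies to $n(r)=\E N_\e(r,X_r)$. Integrating in $r$ gives the second bound in \eqref{v2}, and shows that the times $r\ge t+\e$ contribute at most $C|\log\e|$. Since $P$ and its drift are bounded, \eqref{XP} gives $\e\,\E\int_t^T|D^2V_\e|^2\de r\le C$. By Cauchy--Schwarz the times $r\le t+\e$ therefore contribute at most $C$.

The derivative $\partial_\e V_\e$ solves $-\mathcal L\,\partial_\e V_\e=\Delta V_\e$ and vanishes at time $T$. So $\partial_\e V_\e(t,y)=\E\int_t^T\Delta V_\e(r,X_r)\de r$, and \eqref{v2} gives $\|\partial_\e V_\e\|_\infty\le C|\log\e|$ and $\|\partial_\e V_\e(t)\|_{L^2}\le C$. Thus $w=V_\e(t)-V(t)$ satisfies $\|w\|_\infty\le C\eta$ and $\|w\|_{L^2}\le C\e$. We conclude by the Gagliardo--Nirenberg inequality $\|Dw\|_{L^{4/3}}^2\le C\|w\|_{L^2}|D^2w|(\T^d)$.
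\end{proof}

Next we show that almost optimal curves are close to optimal ones. Related estimates on subdifferentials are used in quantitative optimal transport \cite{CDM}. For $\ell>0$ set
\begin{gather*}
\Gamma(x,\ell)=\sum_{i=1}^d\big[C_0\ell^2+2V(0,x)-V(0,x+\ell e_i)-V(0,x-\ell e_i)\big],\\
\Lambda(x)=1+\sup_{\ell>0}\ell^{-2}\,\Gamma(x,\ell).
\end{gather*}

\begin{lem}\label{growth}
We have $\Gamma\ge0$, $\int_{\T^d}\Gamma(x,\ell)\de x=dC_0\ell^2$, and $|\{\Lambda>a\}|\le C/a$ for all $a>0$. Let $V(0,\cdot)$ be differentiable at $x$, let $\omega$ be an $H^1$ curve with $\omega_0=x$, and let $\cE=\cA_0(\omega)-V(0,x)$. Then
\begin{equation}\label{g1}
\sup_r|\omega_r-\gamma^x_r|\le C\Big(\ell+\frac{\cE+\Gamma(x,\ell)}{\ell}\Big)\qquad\text{for all }\ell>0.
\end{equation}
In particular, if $\Lambda(x)<\infty$,
\begin{equation}\label{g2}
\sup_r|\omega_r-\gamma^x_r|^2\le C\Lambda(x)\,\cE.
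\end{equation}
\end{lem}

\begin{proof}
On the line $r\mapsto x+re_i$, the measure $\nu=C_0-\partial_{ii}V(0,\cdot)$ is nonnegative and has mass $C_0$ per period. The $i$-th term of $\Gamma$ equals $\int(\ell-|r|)_+\de\nu(r)\le\ell\,\nu([-\ell,\ell])$. The first assertions follow from periodicity, the one-dimensional Hardy--Littlewood inequality and Fubini's theorem.

Put $\pi_r=Dg(\omega_T)+\int_r^T[D_xL(\omega,\dot\omega)+Df(\tau,\omega)]\de\tau$. Since $D^2L$ is bounded, every $H^1$ curve $\zeta$ satisfies
\begin{equation}\label{first}
V(0,x+\zeta_0)\le\cA_0(\omega+\zeta)\le V(0,x)+\cE+\pi_0\cdot\zeta_0+\int_0^T(\pi+D_vL(\omega,\dot\omega))\cdot\dot\zeta\de r+C\|\zeta\|_{H^1}^2.
\end{equation}
Choosing $\zeta_0=0$ and $\dot\zeta=-c(\pi+D_vL)$ gives $\|\pi+D_vL\|_{L^2}\le C\sqrt\cE$. So $(\omega,\pi)$ solves the differential equation of $\Xi$ up to an error of size $C\sqrt\cE$ in $L^2$. With $p_0=DV(0,x)$, Gronwall's lemma gives
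\[
\sup_r|\omega_r-\gamma^x_r|\le C\big(|\pi_0-p_0|+\sqrt\cE\big).
\]
For $h=\pm\ell e_i$, the semiconcavity bound on $V(0,x-h)$ gives $V(0,x+h)\ge V(0,x)+p_0\cdot h-\Gamma(x,\ell)$. Comparing with \eqref{first} for $\zeta\equiv h$, we get $\ell|\pi_0-p_0|\le C(\cE+\Gamma+\ell^2)$. As $\sqrt\cE\le\ell+\cE/\ell$, this proves \eqref{g1}. Using $\Gamma\le\Lambda\ell^2$ and optimizing in $\ell$ gives \eqref{g2}.
\end{proof}

\section{Strong estimates for linear Fokker--Planck equations}
In this section two costs $(f,g)$ and $(\tilde f,\tilde g)$ are given. The first is used without viscosity, and defines $V,\cA_t,\gamma^x,\Lambda$. The second defines $\tilde V_\e,\tilde V,\tilde\cA_t$. Set
\[
b_\e=-D_pH(x,D\tilde V_\e),\qquad \delta=\int_0^T\|D\tilde f(t)-Df(t)\|_\infty\de t+\|D\tilde g-Dg\|_\infty.
\]

\begin{thm}\label{linear}
Let $\rho_0\in L^\infty\cap BV(\T^d)$ be a probability density. Let $\rho(t)=(\gamma_t)_\#\rho_0$, and let $\rho_\e$ solve
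\begin{equation}\label{fp}
\partial_t\rho_\e+\dive(b_\e\rho_\e)=\e\Delta\rho_\e,\qquad\rho_\e(0)=\rho_0.
\end{equation}
Then
\[
\sup_{t\in[0,T]}\|\rho_\e(t)-\rho(t)\|_{L^1}\le C\|\rho_0\|_\infty\Big(\e^{1-2/s}|\log\e|+\frac{\delta}{\sqrt\e}\Big)+C\sqrt\e\,|D\rho_0|(\T^d).
\]
\end{thm}

\subsection{The second variation}
Call $x$ \emph{regular} if $\Lambda(x)<\infty$ and $V(0,\cdot)$ has a second order Taylor expansion at $x$. Almost every point is regular, by Lemma \ref{growth} and Alexandrov's theorem. Fix a regular $x$, and write $\gamma=\gamma^x$ and $p_r$ for its momentum.

Let $(\xi_r(z),p_r(z))$ be the integral curve of $\Xi$ that equals $(z,Dg(z))$ at time $T$. It is $C^1$ in $z$. Put $J_r=D_z\xi_r(\gamma_T)$ and $K_r=D_zp_r(\gamma_T)$. We show below that $J_r$ is invertible, and we define
\begin{gather*}
S_r=K_rJ_r^{-1},\qquad B_r=\dot J_rJ_r^{-1},\qquad M_r=C_2I-S_r,\\
|h|_r^2=M_rh\cdot h,\qquad \mu_r=\Big(r+\frac1{\tr M_0}\Big)^{-1},
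\end{gather*}
with a constant $C_2$ chosen in the next proof. The matrices $S_r$ and $B_r$ play the roles of $D^2V$ and of the gradient of the limit drift along $\gamma$.

For fixed $t<T$ we write $\cA=\cA_t$, and $\|\cdot\|$ for the norm of $C([t,T];\R^{2d})$. The norm of a curve thus includes its derivative. On this space $D^2\cA$ is of class $W^{s-2,\infty}$. Let $\cQ=D^2\cA(\gamma)$ and $\cQ(\zeta)=\cQ(\zeta,\zeta)$. Let $\cV$ be the space of $C^1$ curves with $\zeta_t=0$. For $e\in\R^d$, the Jacobi field with value $e$ at time $t$ is $\phi^e_r=J_rJ_t^{-1}e$.

\begin{lem}\label{jacobi}
The matrices $J_r$ are invertible, $M_r$ is symmetric, and $M_r\ge I$. Moreover:
\begin{enumerate}
\item[(i)] $|M_r|+|B_r|+|J_r^{-1}|\le C\mu_r$ and $\frac1{T+1}\le\mu_r\le\mu_0\le C\Lambda(x)$. As a function of $x$, $\int_{\T^d}\mu_0\de x\le C$.
\item[(ii)] $\cQ(\phi^e,\zeta)=S_te\cdot\zeta_t$ for every $C^1$ curve $\zeta$. Also $\cQ(\phi^e-e)\le|e|_t^2$ and $\|\phi^e\|\le C\mu_t|e|$.
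\item[(iii)] $\sup_r|\zeta_r|^2\le C\mu_t\cQ(\zeta)$ for $\zeta\in\cV$.
\item[(iv)] For $0\le r<t\le T$, the matrix $\Sigma_r=2\e\int_r^t(J_rJ_\tau^{-1})(J_rJ_\tau^{-1})^\top\de\tau$ satisfies
\[
c\,\e\min\{t-r,1/\mu_r\}\,I\le\Sigma_r\le C_3\,\e M_r^{-1}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Integration by parts gives $D\cA(\xi(z))\zeta=p_t(z)\cdot\zeta_t$. Differentiating in $z$, we get $\cQ(Ja,\zeta)=K_ta\cdot\zeta_t$ for $a\in\R^d$. If we extend $\zeta\in\cV$ by zero to $[0,t]$, then \eqref{g2} gives
\begin{equation}\label{g3}
\sup_r|\zeta_r|^2\le C\Lambda(x)\,\cE(\zeta),\qquad\text{where }\cE(\zeta):=\cA(\gamma+\zeta)-\cA(\gamma).
\end{equation}
So $\cQ$ is positive definite on $\cV$. If $J_ta=0$, then $Ja\in\cV$ and $\cQ(Ja)=0$, whence $a=J_Ta=0$. Thus $J_t$ is invertible, the identity in (ii) holds, and $S_t$ is symmetric. Choose $C_2$, depending only on the data, such that $\cQ(e)\le(C_2-1)|e|^2$ for constant curves. Then
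\[
0\le\cQ(\phi^e-e)=\cQ(e)-S_te\cdot e\le|e|_t^2-|e|^2,
\]
so $M_t\ge I$.

The pair $(J,K)$ solves a linear system with bounded coefficients. Hence $c|a|\le|J_ra|+|K_ra|\le C|a|$, and $|J_r^{-1}|\le C|M_r|$. Let $A=D^2_{pp}H$, $H_{px}=(\partial_{p_i}\partial_{x_j}H)$ and $H_{xx}$ be evaluated along $(\gamma,p)$. The linear system gives
\begin{equation}\label{ric}
B=-H_{px}-AS,\qquad \dot S=SAS+SH_{px}+H_{px}^\top S+H_{xx}-D^2f.
\end{equation}
In terms of the bounded matrix $B'=-H_{px}-C_2A$ this reads
\begin{equation}\label{ricM}
B=AM+B',\qquad \dot M=-MAM-MB'-B'^\top M+O(1).
\end{equation}
So \eqref{ode} applies to $\tr M$, and $|M_r|\le C\mu_r$. The bounds on $B_r$, $J_r^{-1}$ and $\phi^e$ follow. Taking $t=0$, we have
\[
V(0,x+h)\le\cA_0(\gamma+\phi^h)=V(0,x)+p_0\cdot h+\tfrac12S_0h\cdot h+o(|h|^2).
\]
Hence $D^2V(0,x)\le S_0$, and $\mu_0\le C+\lim_{\ell\to0}\Gamma(x,\ell)/\ell^2$. This gives $\mu_0\le C\Lambda$, and $\int\mu_0\le C$ by Fatou's lemma. We have proved (i) and (ii).

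The integrand of $\cQ(\zeta)$ is $|A^{-1/2}(\dot\zeta+H_{px}\zeta)|^2+(D^2f-H_{xx})\zeta\cdot\zeta$. By \eqref{ric} it equals $|A^{-1/2}(\dot\zeta-B\zeta)|^2-\frac{\mathrm d}{\mathrm dr}(S\zeta\cdot\zeta)$. Since $S_T=D^2g(\gamma_T)$, for $\zeta\in\cV$ we have
\[
\cQ(\zeta)=\int_t^T|A^{-1/2}(\dot\zeta-B\zeta)|^2\de r,\qquad \zeta_r=J_r\int_t^rJ_\tau^{-1}(\dot\zeta-B\zeta)\de\tau.
\]
Now (iii) follows from Cauchy--Schwarz and $\int_t^T\mu_\tau^2\de\tau\le\mu_t$.

For $r\le\tau\le r+1/\mu_r$ we have $|B_\tau|\le C\mu_r$, so $|J_\tau J_r^{-1}|\le C$. This gives the lower bound in (iv). By \eqref{ricM}, $\dot M+MB+B^\top M\ge\theta M^2-CI$. So $\Theta=J^{-1}M^{-1}J^{-\top}$ satisfies
\[
\dot\Theta=-J^{-1}M^{-1}(\dot M+MB+B^\top M)M^{-1}J^{-\top}\le-\theta J^{-1}J^{-\top}+C\Theta.
\]
Integrating, $\int_r^tJ_\tau^{-1}J_\tau^{-\top}\de\tau\le C\Theta_r$, which is the upper bound.
\end{proof}

\subsection{Expansion of the viscous drift}
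Set $\beta=\frac{s}{2(s-2)}\ge1$ and
\[
\Phi(\mu)=\delta\mu+\eta^{\frac{s-1}2}\mu^{\frac{s+1}2}+\mathbf 1_{\{s>3\}}\,\eta\,\mu^{\beta+\frac12}.
\]

\begin{lem}\label{key}
For every $R>0$ there are $c_0\in(0,1]$ and $C$, depending also on $R$, with the following property. Let $x$ be regular, and suppose that
\begin{equation}\label{good}
\Lambda(x)\,\eta\le c_0\,\eta^{2/s},\qquad\delta^2\mu_0\le\eta.
\end{equation}
Then, for all $t\in[0,T)$ and all $h\in\R^d$ with $|h|_t\le R\sqrt\eta$,
\[
|b_\e(t,\gamma_t+h)-\dot\gamma_t-B_th|\le C\,\Phi(\mu_t).
\]
\end{lem}

\begin{proof}
Write $\mu=\mu_t$, $\Lambda=\Lambda(x)$, $\tilde\cA=\tilde\cA_t$ and $y=\gamma_t+h$. The constants below do not depend on $c_0$. By \eqref{good} and Lemma \ref{jacobi},
\begin{equation}\label{small}
|h|\le R\sqrt\eta,\qquad\delta\le\sqrt{\eta/\mu}\le C\sqrt\eta,\qquad(\eta\mu)^{s/2}\le C(\eta\Lambda)^{s/2}\le Cc_0^{s/2}\eta.
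\end{equation}
Let $\cT=D^3\cA(\gamma)$ if $s>3$, and $\cT=0$ if $s\le3$.

\step{1}{Deterministic inequalities} For $\zeta\in\cV$, Taylor's formula gives
\[
0\le\cE(\zeta)=\tfrac12\cQ(\zeta)+\tfrac16\cT(\zeta,\zeta,\zeta)+O(\|\zeta\|^s).
\]
Applying this to $\pm\sigma\zeta$, as in the proof of Glaeser's inequality \cite{Gl}, we find
\begin{equation}\label{cubic}
|\cT(\zeta,\zeta,\zeta)|\le3\sigma^{-1}\cQ(\zeta)+C\sigma^{s-3}\|\zeta\|^s\qquad\text{for all }\sigma>0.
\end{equation}
With $\sigma=4$, the last two displays give
\begin{equation}\label{QE}
\cQ(\zeta)\le C\cE(\zeta)+C\|\zeta\|^s.
\end{equation}
For $k\in\R^d$ with $|k|\le\sqrt{\eta/\mu}$, define
\[
\cD_k(\zeta)=\tilde\cA(\gamma+h+\zeta)-\tilde\cA(\gamma+h)-k\cdot\zeta_T.
\]
By \eqref{small} and Lemma \ref{jacobi}(iii),
\[
\cA(\gamma+h+\zeta)-\cA(\gamma+h)\le\cD_k(\zeta)+(\delta+|k|)\sup_r|\zeta_r|\le\cD_k(\zeta)+C\sqrt{\eta\cQ(\zeta)}.
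\]
We expand the left side to first order in $h$. The map $D^2\cA$ is bounded and H\"older with exponent $\bar s-2$, hence also with the exponent $s/2-1\le\bar s-2$. So the left side equals
\[
\cE(\zeta)+\cQ(\zeta,h)+O\big(|h|\,\|\zeta\|^{s/2}+|h|^2\big).
\]
By Lemma \ref{jacobi}(ii) and Cauchy--Schwarz on $\cV$, $|\cQ(\zeta,h)|=|\cQ(\zeta,\phi^h-h)|\le|h|_t\sqrt{\cQ(\zeta)}$. Using \eqref{QE} and Young's inequality, we arrive at
\begin{equation}\label{ED}
\cE(\zeta)\le2\cD_k(\zeta)+C\eta+C\sqrt\eta\,\|\zeta\|^{s/2}\qquad\text{for all }\zeta\in\cV.
\end{equation}

\step{2}{Tilting the terminal cost} Let $\tilde V^k_\e$ and $\tilde V^k$ be the viscous and inviscid value functions on $\R^d$ for the running cost $\tilde f$ and the terminal cost $\tilde g(z)-k\cdot(z-\gamma_T)$. After adding $k\cdot(z-\gamma_T)$, they become the periodic solutions for the Hamiltonian $H(z,p-k)$. Since $|k|\le C$, Lemma \ref{visc} gives $|\tilde V^k_\e-\tilde V^k|\le C\eta$.

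Let $\zeta$ minimize $\cD_k$ on $\cV$, so that $\omega=\gamma+h+\zeta$ is optimal for $\tilde V^k(t,y)$. Its terminal momentum is $D\tilde g(\omega_T)-k$. We compare the Hamiltonian systems for $\omega$ and $\gamma$ backwards from time $T$, and then use \eqref{g3}:
\[
\|\zeta\|^2\le C(|\zeta_T|+|h|+|k|+\delta)^2\le C\Lambda\eta\,a,\qquad a:=1+\cE(\zeta)/\eta.
\]
Since $\cD_k(\zeta)\le0$, \eqref{ED} and \eqref{small} give $a\le C+Cc_0^{s/4}a^{s/4}$. As $a\ge1$ and $s\le4$, we can fix $c_0$ so small that this forces $a\le C$. Then $\cQ(\zeta)\le C\eta$ by \eqref{QE} and \eqref{small}, and so $|\zeta_T|\le C\sqrt{\eta\mu}$. Using $\omega$ as a competitor in the problem without tilt,
\[
(\tilde V-\tilde V^k)(t,y)\le k\cdot(h+\zeta_T)\le C\eta.
\]
Therefore $w=\tilde V_\e-\tilde V^k_\e$ satisfies $w(t,y)\le C\eta$.

\step{3}{Concentration of the optimal diffusion} Let $(X,P)$ be the process \eqref{sde} for $\tilde V_\e$, started at $(t,y)$, and let $\alpha_r=b_\e(r,X_r)$. By uniform convexity, $(\partial_t+b_\e\cdot D+\e\Delta)w\le-\frac\theta2|Dw|^2$. So $\exp(\frac{\theta}{2\e}w(r,X_r))$ is a supermartingale, and Step 2 gives
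\[
\mathbb P\big(k\cdot(X_T-\gamma_T)>C\eta+\lambda\e\big)\le\exp(-\theta\lambda/2)\qquad\text{for all }\lambda>0.
\]
Taking $k=\pm\sqrt{\eta/\mu}\,e_i$, we obtain $\E|X_T-\gamma_T|^4\le C(\eta\mu)^2$. By \eqref{XP} and $P_T=D\tilde g(X_T)$, the process $Z=(X-\gamma,P-p)$ satisfies
\[
|Z_r|\le C\,\E\Big[|X_T-\gamma_T|+\delta+\int_r^T|Z_\tau|\de\tau\ \Big|\ \mathcal F_r\Big],
\]
where $(\mathcal F_r)$ is the Brownian filtration. We apply Gronwall's lemma to the $L^4$ norms, and then Doob's inequality. With $Y=(X-\gamma,\alpha-\dot\gamma)$, this gives
\begin{equation}\label{mom}
\E\sup_r|Z_r|^4+\E\|Y\|^4\le C(\eta\mu)^2.
\end{equation}
From now on $\zeta$ denotes the random curve $\zeta_r=\int_t^r(\alpha-\dot\gamma)\de\tau$, which belongs to $\cV$. Then
\begin{equation}\label{Yz}
Y-\zeta=(h+\sqrt{2\e}\,W,\,0),\qquad\E\|Y-\zeta\|^4\le C\eta^2,\qquad\E\|\zeta\|^4\le C(\eta\mu)^2.
\end{equation}

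\step{4}{The cubic term} We claim that for every unit vector $e$
\begin{equation}\label{T}
\E|\cT(Y,Y,\phi^e)|\le C\,\mathbf 1_{\{s>3\}}\,\eta\,\mu^{\beta+1/2}.
\end{equation}
We may assume that $s>3$. By It\^o's formula and Lemma \ref{visc},
\[
\E\,\tilde\cA(X,\alpha)=\tilde V_\e(t,y)\le\tilde\cA(\gamma+h)+C\eta.
\]
The drift of $P$ is $-D_xL(X,\alpha)-D\tilde f$. So It\^o's formula for $P\cdot W$ gives
\[
\E\big[D\tilde\cA(X,\alpha)(\sqrt{2\e}\,W,0)\big]=2\e\,\E\int_t^T\Delta\tilde V_\e(r,X_r)\de r,
\]
which is $O(\eta)$ by \eqref{v2}. Now $\gamma+h+\zeta=(X,\alpha)-(\sqrt{2\e}\,W,0)$, and $D^2\tilde\cA$ is bounded. It follows that $\E\,\cD_0(\zeta)\le C\eta$. Also $\E\|\zeta\|^s\le C\eta$ by \eqref{Yz} and \eqref{small}. Hence \eqref{ED} and \eqref{QE} give $\E\,\cQ(\zeta)\le C\eta$.

Equip $\cV$ with the norm $[\,\cdot\,]=\cQ(\cdot)^{1/2}+\mu^{-1/2}\|\cdot\|$. We have shown that $\E\big([\zeta]^2\big)\le C\eta$, and Lemma \ref{jacobi} gives $[\phi^e-e]\le C\sqrt\mu$. By \eqref{cubic} with $\sigma=\mu^{-\beta}$, the cubic form of $\cT$ is bounded by $C\mu^\beta$ on the unit ball of this norm. By polarization, so is the trilinear form. Write
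\[
\cT(Y,Y,\phi^e)=\cT(\zeta,\zeta,\phi^e-e)+\cT(\zeta,\zeta,e)+\cT(Y-\zeta,Y+\zeta,\phi^e).
\]
The first term has mean absolute value at most $C\eta\mu^{\beta+1/2}$. For the other two we use \eqref{Yz} and the boundedness of $\cT$ in the norm $\|\cdot\|$, and get $C\eta\mu$ and $C\eta\mu^{3/2}$. Since $\beta\ge1$, \eqref{T} follows.

\step{5}{Conclusion} It\^o's formula for $P\cdot\phi^e$, together with $P=-D_vL(X,\alpha)$, gives
\[
P_t\cdot e=\E\big[D\tilde\cA(\gamma+Y)\phi^e\big].
\]
Replacing $\tilde\cA$ by $\cA$ changes this by at most $C\delta\mu$. By Taylor's formula,
\[
P_t\cdot e=p_t\cdot e+\cQ(\E Y,\phi^e)+\tfrac12\E\,\cT(Y,Y,\phi^e)+O\big(\delta\mu+\mu\,\E\|Y\|^{s-1}\big).
\]
By \eqref{Yz}, $\E Y$ is the $C^1$ curve $h+\E\zeta$, so $\cQ(\E Y,\phi^e)=S_th\cdot e$. Now \eqref{mom} and \eqref{T} give $|P_t-p_t-S_th|\le C\Phi(\mu)$.

Finally, $Z_t=(h,P_t-p_t)$ is deterministic, so $|Z_t|\le C\sqrt{\eta\mu}$. We expand $b_\e(t,y)=-D_pH(y,P_t)$ at $(\gamma_t,p_t)$ and use \eqref{ric}:
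\[
b_\e(t,y)=\dot\gamma_t+B_th-A(P_t-p_t-S_th)+O\big((\eta\mu)^{(\bar s-1)/2}\big).
\]
The remainder is at most $C\Phi(\mu)$.
\end{proof}

\subsection{A pointwise lower bound for the density}
\begin{proof}[Proof of Theorem \ref{linear}]
Fix $t\in(0,T]$. Let $R^2=24C_3$, and let $c_0$ be given by Lemma \ref{key}. For regular $x$ set
\[
\kappa(x)=\Phi(\mu_0)/\sqrt{\e\mu_0}.
\]
Call $x$ \emph{good} if it is regular, $\Lambda(x)\eta\le c_0\eta^{2/s}$, and $\kappa(x)\le1$. Good points satisfy \eqref{good}.

\step{1}{Regularization of the datum} Let $\chi_\e(y)$ be the probability density on $\R^d$ proportional to $\exp(-\sqrt{1+|y|^2/\e})$. Put $n=\rho_0*\chi_\e>0$ and $n_1=|D\rho_0|*\chi_\e$. Then
\[
\|n-\rho_0\|_{L^1}\le C\sqrt\e\,|D\rho_0|(\T^d),\qquad n\le\|\rho_0\|_\infty,\qquad\int_{\T^d}n_1\de x=|D\rho_0|(\T^d).
\]
Both evolutions are contractions in total variation. So it suffices to treat the solutions with datum $n$, which we still call $\rho_\e$ and $\rho$. Since $|D\log\chi_\e|\le\e^{-1/2}$,
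\begin{equation}\label{logn}
|D\log n(x+h)|\le\exp(2|h|/\sqrt\e)\,\frac{n_1(x)}{n(x)}.
\end{equation}
Consider the set of endpoints $\gamma^x_T\in\T^d$ with $x$ regular. The $C^1$ maps $\xi_0$ and $\xi_t$ are injective on this set, and have positive Jacobians there. By the area formula and Liouville's formula, $\rho(t)$ has a density, and for regular $x$
\begin{equation}\label{jac}
\rho(t,\gamma^x_t)=n(x)\frac{\det J_0}{\det J_t}=n(x)\exp\Big(-\int_0^t\tr B_r\de r\Big).
\end{equation}

\step{2}{The bound at a good point} Let $x$ be good. For $r<t$, let $\nu_r$ be the Gaussian measure with mean $\gamma_r$ and with the covariance $\Sigma_r$ of Lemma \ref{jacobi}(iv). Define
\[
\bar b(r,y)=\dot\gamma_r+B_r(y-\gamma_r),\qquad\mathsf r=b_\e-\bar b.
\]
By the upper bound on $\Sigma_r$ and the choice of $R$, the set $\{|y-\gamma_r|_r>R\sqrt\eta\}$ has $\nu_r$-measure at most $C\e^6$. Since $\|\mathsf r\|_{L^4(\nu_r)}\le C\mu_r$, this set contributes at most $C\mu_r\e^{3/2}\le C\Phi(\mu_r)$ to $\|\mathsf r\|_{L^2(\nu_r)}$. On its complement we use Lemma \ref{key}. As $\Phi(\mu)/\mu$ is nondecreasing, we get
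\begin{equation}\label{res}
\|\mathsf r\|_{L^2(\nu_r)}\le C\Phi(\mu_r)\le C\sqrt\e\,\kappa(x)\,\frac{\mu_r}{\sqrt{\mu_0}}.
\end{equation}

The function $U=\log\rho_\e$ solves $\partial_rU=\e\Delta U+\e|DU|^2-b_\e\cdot DU-\dive b_\e$. Since $\dot\Sigma=B\Sigma+\Sigma B^\top-2\e I$, the Gaussians solve $\partial_r\nu+\dive(\bar b\nu)=-\e\Delta\nu$. Therefore
\begin{align*}
\frac{\mathrm d}{\mathrm dr}\int U\de\nu_r+\tr B_r&=\int\big(\e|DU|^2-\mathsf r\cdot DU-\dive\mathsf r\big)\de\nu_r\\
&\ge-\frac1{4\e}\|\mathsf r\|^2_{L^2(\nu_r)}-\|\mathsf r\|_{L^2(\nu_r)}\big(\tr\Sigma_r^{-1}\big)^{1/2}.
\end{align*}
Here we used $\int\dive\mathsf r\de\nu_r=\int\mathsf r\cdot\Sigma_r^{-1}(y-\gamma_r)\de\nu_r$. By \eqref{res}, the lower bound on $\Sigma_r$ and $\kappa\le1$, the right side is at least
\[
-C\kappa(x)\Big(\frac{\mu_r^2}{\mu_0}+\frac{\mu_r^{3/2}}{\sqrt{\mu_0}}+\frac{\mu_r}{\sqrt{\mu_0}\sqrt{t-r}}\Big).
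\]
The integrals of the three terms over $(0,t)$ are at most $1$, $2$ and $\pi$. For the last one, note that $\mu_r/\sqrt{\mu_0}\le r^{-1/2}$. As $r\uparrow t$, $\nu_r$ tends to the Dirac mass at $\gamma_t$. At $r=0$, \eqref{logn} and $\Sigma_0\le C_3\e I$ give
\[
\int\log n\de\nu_0\ge\log n(x)-C\sqrt\e\,n_1(x)/n(x).
\]
Integrating in $r$ and using \eqref{jac}, we obtain
\begin{equation}\label{lower}
\frac{\rho_\e(t,\gamma^x_t)}{\rho(t,\gamma^x_t)}\ge1-C\kappa(x)-C\sqrt\e\,\frac{n_1(x)}{n(x)}.
\end{equation}

\step{3}{Integration} Since $\rho_\e(t)$ and $\rho(t)$ have the same mass, \eqref{lower} gives
\begin{align*}
\tfrac12\|\rho_\e(t)-\rho(t)\|_{L^1}&=\int_{\T^d}\Big(1-\frac{\rho_\e}{\rho}(t,\gamma^x_t)\Big)_+n(x)\de x\\
&\le C\|\rho_0\|_\infty\Big(|\{\Lambda>c_0\eta^{2/s-1}\}|+\int_{\T^d}\min\{1,\kappa\}\de x\Big)+C\sqrt\e\int_{\T^d}n_1\de x.
\end{align*}
The measure on the right is at most $C\eta^{1-2/s}$, by Lemma \ref{growth}. Next,
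\[
\kappa=\e^{-1/2}\Big(\delta\mu_0^{1/2}+\eta^{\frac{s-1}2}\mu_0^{s/2}+\mathbf 1_{\{s>3\}}\eta\mu_0^\beta\Big).
\]
We use $\mu_0\ge1$ in the first term. In the other two we use $\min\{1,a\}\le a^{1/q}$, with $q=s/2$ and $q=\beta$. This gives
\[
\min\{1,\kappa\}\le\Big(\frac\delta{\sqrt\e}+\e^{1-2/s}|\log\e|^{1-1/s}+\e^{1-2/s}|\log\e|^{2-4/s}\Big)\mu_0.
\]
Since $\int\mu_0\de x\le C$ and $s\le4$, the theorem follows.
\end{proof}

\section{Strong estimates for MFGs}
Constants may now depend also on $\|m_0\|_\infty$, and on $|Dm_0|(\T^d)$ when $m_0\in BV$ is assumed. We shall apply Theorem \ref{linear} with
\[
(f,g)=(F[m(\cdot)],G[m(T)]),\qquad(\tilde f,\tilde g)=(F[m_\e(\cdot)],G[m_\e(T)]).
\]
Then $V=u$, $\tilde V_\e=u_\e$, and $m(t)=(\gamma_t)_\#m_0$ by \eqref{push}. A bound $\delta=O(\sqrt\e)$ would give nothing in Theorem \ref{linear}, so we need a finer estimate on the couplings.

Let $\tilde\gamma^x$ be the deterministic minimizers for the cost $(\tilde f,\tilde g)$, and let $\tilde m(t)=(\tilde\gamma_t)_\#m_0$. Set
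\[
\mathsf w_\e=\sup_t\|m_\e(t)-\tilde m(t)\|_{-2},\qquad\delta_j=\int_0^T\|\tilde f(t)-f(t)\|_{C^j}\de t+\|\tilde g-g\|_{C^j},
\]
and $\eta_s=\eta^{(\bar s-1)/2}$. Note that $\eta\le\eta_s=o(\sqrt\e)$. The first lemma involves only the cost $(\tilde f,\tilde g)$, and does not use \eqref{A2} or \eqref{A3}.

\begin{lem}\label{weak}
We have $\mathsf w_\e=o(\sqrt\e)$. If $m_0\in BV$, then $\mathsf w_\e\le C\eta_s$.
\end{lem}

\begin{proof}
Let $\tilde\Xi$ be the Hamiltonian field for $\tilde f$. Mollify it in $(x,p)$ at scale $\sqrt\eta$ with an even kernel. The resulting field $\Xi'$ satisfies
\[
|\Xi'-\tilde\Xi|\le C\eta_s,\qquad|D\Xi'|\le C,\qquad|D^2\Xi'|\le C\eta_s/\eta.
\]
Fix $t$ and $\varphi$ with $\|\varphi\|_{C^2}\le1$. Let $\Psi(r,x,p)$ solve $\partial_r\Psi+\Xi'\cdot D\Psi=0$ with $\Psi(t,x,p)=\varphi(x)$. Then $|D\Psi|\le C$ and $|D^2\Psi|\le C\eta_s/\eta$. Let $X^x$ be the process \eqref{sde} for $u_\e$, started at $(0,x)$. By It\^o's formula with \eqref{XP} and \eqref{v1}, and by the chain rule,
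\begin{align*}
|\E\varphi(X^x_t)-\Psi(0,x,Du_\e(0,x))|&\le C\eta_sN_\e(0,x),\\
|\varphi(\tilde\gamma^x_t)-\Psi(0,x,D\tilde V(0,x))|&\le C\eta_s
\end{align*}
for almost every $x$. Put $w=(u_\e-\tilde V)(0)$ and $a(x)=\int_0^1D_p\Psi(0,x,D\tilde V(0,x)+\tau Dw(x))\de\tau$. Integrating against $m_0$,
\[
\Big|\int\varphi\de(m_\e(t)-\tilde m(t))\Big|\le C\eta_s+\Big|\int m_0\,a\cdot Dw\de x\Big|.
\]
The gradients $Du_\e(0)$ and $D\tilde V(0)$ are bounded in $BV$. Hence $|a|\le C$ and $|Da|(\T^d)\le C\eta_s/\eta$. For $n\in L^\infty\cap BV$, write $m_0=n+(m_0-n)$ and integrate by parts in the term containing $n$. By Lemma \ref{visc}, $\|w\|_\infty\le C\eta$ and $\|Dw\|_{L^{4/3}}\le C\sqrt\e$. So
\[
\mathsf w_\e\le C\eta_s\big(1+\|n\|_\infty+|Dn|(\T^d)\big)+C\sqrt\e\,\|m_0-n\|_{L^4}.
\]
If $m_0\in BV$, take $n=m_0$. In general, divide by $\sqrt\e$, let $\e\to0$, and then let $n\to m_0$ in $L^4$.
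\end{proof}

\begin{lem}\label{coupling}
Under \eqref{A2} and \eqref{A3}, $\delta_2\le C\mathsf w_\e$.
\end{lem}

\begin{proof}
For a flow of signed measures $\nu$ write
\[
\langle\nu\rangle=\int_0^T\!\!\int(\tilde f-f)\de\nu(t)\de t+\int(\tilde g-g)\de\nu(T).
\]
Let $\cE_x=\cA_0(\tilde\gamma^x)-\cA_0(\gamma^x)\ge0$. Since $\tilde\cA_0(\tilde\gamma^x)\le\tilde\cA_0(\gamma^x)$, we have $\int\cE_xm_0\de x\le\langle m-\tilde m\rangle$. Hence
\begin{equation}\label{LL}
\int\cE_x\,m_0\de x+\langle m_\e-m\rangle\le\langle m_\e-\tilde m\rangle\le\delta_2\mathsf w_\e.
\end{equation}
This is a Lagrangian form of the Lasry--Lions argument. By \eqref{A3}, $\langle m_\e-m\rangle\ge0$. We integrate \eqref{g1} with $\omega=\tilde\gamma^x$ against $m_0$, and obtain
\[
\sup_t\|\tilde m(t)-m(t)\|_{-2}\le C\inf_{\ell>0}\Big(\ell+\frac{\delta_2\mathsf w_\e}\ell\Big)\le C\sqrt{\delta_2\mathsf w_\e}.
\]
By \eqref{A2}, $\delta_2\le C(\mathsf w_\e+\sqrt{\delta_2\mathsf w_\e})$, and the claim follows.
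\end{proof}

We can now state and prove our main theorem.

\begin{thm}\label{main}
Let $s\in(2,4]$, assume \eqref{H} and \eqref{A1}--\eqref{A3}, and let $m_0\in L^\infty(\T^d)$ be a probability density. Then, for every $q\in[1,\infty)$,
\begin{equation}\label{conv}
\lim_{\e\to0}\ \sup_{t\in[0,T]}\|m_\e(t)-m(t)\|_{L^q(\T^d)}=0.
\end{equation}
If in addition $m_0\in BV(\T^d)$, then for $0<\e\le1/3$
\begin{equation}\label{rate}
\sup_{t\in[0,T]}\|m_\e(t)-m(t)\|_{L^q(\T^d)}\le C\big(\e^{1-2/s}|\log\e|\big)^{1/q},
\end{equation}
and, with $\bar s=\min\{s,3\}$, for every $t\in[0,T]$
\begin{equation}\label{others}
\|u_\e(t)-u(t)\|_\infty+\|Du_\e(t)-Du(t)\|_{L^2}^2+W_2(m_\e(t),m(t))^2\le C(\e|\log\e|)^{\frac{\bar s-1}2}.
\end{equation}
The constant depends only on $d,T,s,H,C_F,\|m_0\|_\infty$ and $|Dm_0|(\T^d)$.
\end{thm}

\begin{rem}
The model coupling of \cite{TZ,CG} is $F[m]=\varphi*a(\cdot,\varphi*m)$, with $\varphi$ smooth and even, and $a\in C^1$ increasing in its second variable. It satisfies \eqref{A1}--\eqref{A3} with $s=4$, because $\|\varphi*\nu\|_\infty\le\|\varphi\|_{C^2}\|\nu\|_{-2}$. For such couplings, smooth $H$ and $m_0\in L^\infty\cap BV$, the $L^1$ error is thus $O(\sqrt\e\,|\log\e|)$.
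\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Since $m_\e$ and $m$ are uniformly bounded, it suffices to consider $q=1$.

\step{1}{Proof of \eqref{rate}} By Lemmas \ref{weak} and \ref{coupling}, $\delta\le\delta_2\le C\eta_s$. Since $(\bar s-2)/2\ge1-2/s$ for $s\in(2,4]$,
\[
\delta/\sqrt\e\le C\e^{(\bar s-2)/2}|\log\e|\le C\e^{1-2/s}|\log\e|.
\]
Theorem \ref{linear} with $\rho_0=m_0$ gives \eqref{rate}.

\step{2}{Proof of \eqref{conv}} The same lemmas give $\delta=o(\sqrt\e)$. We keep the two costs, and apply Theorem \ref{linear} to a smooth probability density $\rho_0$. Both evolutions are contractions, so
\[
\limsup_{\e\to0}\ \sup_t\|m_\e(t)-m(t)\|_{L^1}\le2\|m_0-\rho_0\|_{L^1}.
\]
The right side can be made arbitrarily small.

\step{3}{Proof of \eqref{others}} By Lemma \ref{visc} and the comparison principle,
\[
\|u_\e-u\|_\infty\le\|u_\e-\tilde V\|_\infty+\delta_0\le C\eta_s.
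\]
As in \cite{CG}, the function $w=u_\e(t)-u(t)$ then satisfies $\|Dw\|_{L^2}^2\le\|w\|_\infty|\Delta w|(\T^d)\le C\eta_s$. Finally, we compare \eqref{XP} with the Hamiltonian system of $\gamma^x$, forward in time. By Gronwall's lemma and \eqref{v1},
\[
\E|X^x_t-\gamma^x_t|^2\le C\big(|Du_\e(0,x)-Du(0,x)|^2+\e N_\e(0,x)+\delta^2\big).
\]
Integrating against $m_0$ gives the bound on $W_2$.
\end{proof}

\begin{cor}\label{corF1}
Assume \eqref{H} with $s=4$, and let $m_0\in L^\infty\cap BV$. In place of \eqref{A1}--\eqref{A3}, suppose that $F$ and $G$ satisfy \eqref{F1} and are bounded in $W^{k,\infty}(\T^d)$ for an integer $k\ge5$. Then solutions of \eqref{mfg} satisfy
\[
\sup_{t\in[0,T]}\|m_\e(t)-m(t)\|_{L^1}\le C\e^{\frac12-\frac3{k+2}}|\log\e|.
\]
\end{cor}

\begin{proof}
By \eqref{F1} and interpolation, $F$ and $G$ are H\"older continuous from $\|\cdot\|_{-2}$ to $C^2$. So $(f,g)$ and $(\tilde f,\tilde g)$ are costs, and Lemma \ref{weak} and \eqref{LL} remain valid. Together with \eqref{F1} they give
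\[
\delta_0^2\le C\langle m_\e-m\rangle\le C\eta\,\delta_2.
\]
Interpolation and Jensen's inequality give $\delta_j\le C\delta_0^{1-j/k}$ for $j=1,2$. Hence $\delta_0\le C\eta^{k/(k+2)}$, and $\delta\le\delta_1\le C\eta^{1-3/(k+2)}$. We conclude by Theorem \ref{linear}.
\end{proof}

\subsection{Optimality of the exponents}
Take $T=1$, $H=|p|^2/2$, $m_0\equiv1$, $F\equiv0$ and $G\equiv g$. Then \eqref{A2}, \eqref{A3} and \eqref{F1} hold trivially. We work with $d=1$. The examples extend to any $d$ by letting $g$ depend on one variable.

\begin{prop}\label{sharp}
\begin{enumerate}
\item[(i)] Let $s\in[2,4]$, and let $\vartheta(\e)>0$ be any function that tends to $0$ as $\e\to0$. There are $g\in W^{s,\infty}(\T)$ and $\e_j\to0$ such that
\[
\|m_{\e_j}(1)-m(1)\|_{L^1}\ge\vartheta(\e_j)\,\e_j^{1-2/s}.
\]
\item[(ii)] For $g(y)=\cos(2\pi y)/(2\pi^2)$, all $q\in[1,\infty)$ and all small $\e$,
\[
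\|m_\e(1)-m(1)\|_{L^q}\ge c\,\e^{1/(2q)}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
All densities below are taken at time $1$. Let $\psi(y)=g(y)+y^2/2$. A player starting at $x$ ends at a minimum point of $\psi(y)-xy$. So $m=(\psi^{**})''$, where $\psi^{**}$ is the convex envelope of $\psi$. By the Hopf--Cole transformation,
\[
m_\e(y)=\frac{1}{\sqrt{4\pi\e}}\int_\R\exp\Big(\frac{xy-\psi(y)+u_\e(0,x)-x^2/2}{2\e}\Big)\de x.
\]
The Cauchy--Schwarz inequality then gives
\[
m_\e(y)^2\le m_\e(y-r)\,m_\e(y+r)\exp\Big(\frac{\psi(y+r)+\psi(y-r)-2\psi(y)}{2\e}\Big).
\]
Let $I^-,I,I^+$ be consecutive intervals of length $r$, with union $I^*$, and let $a=\int_Im$. Suppose that
\begin{equation}\label{three}
r^2\psi''\le4\e\ \text{ on }I^*,\qquad m=0\ \text{ on }I^-,\qquad\int_{I^+}m\le3a.
\end{equation}
Then $\int_Im_\e\le3\big(\int_{I^-}m_\e\int_{I^+}m_\e\big)^{1/2}$. So $D=\int_{I^*}|m_\e-m|$ satisfies $a-D\le3\sqrt{D(3a+D)}$, and therefore
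\begin{equation}\label{D}
\int_{I^*}|m_\e-m|\de y\ge\frac1{100}\int_Im\de y.
\end{equation}

(i) Take a nonzero $b\in C_c^\infty((\frac13,\frac23))$ with $0\le b\le1$, and extend it with period $1$. For $j\ge1$ let $E_j=[2^{-j-1},2^{-j}]$ and $\ell_j=2^{-n_j}$, with integers $n_j>j$ to be chosen. Define $\varrho(y)=\ell_j^{s-2}b(y/\ell_j)$ on $E_j$. On $(\frac12,1)$ let $\varrho$ be a smooth, nonnegative, compactly supported function such that $\int_0^1\varrho=1$. The bumps have disjoint supports and are bounded in $W^{s-2,\infty}$, so $\varrho\in W^{s-2,\infty}(\T)$. For $s=2$ this space is $L^\infty$.

Let $g$ be periodic with $g''=\varrho-1$. Then $\psi''=\varrho\ge0$, so $m=\varrho$. Take $\e_j=\ell_j^s$. Condition \eqref{three} holds with $r=\ell_j/3$ on each cell $I^*=[i\ell_j,(i+1)\ell_j]\subset E_j$. Summing \eqref{D} over these cells,
\[
\|m_{\e_j}-m\|_{L^1}\ge\frac1{100}\int_{E_j}\varrho\de y=c\,2^{-j}\e_j^{1-2/s},
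\]
where $c$ depends only on $b$. It remains to choose $n_j$ so large that $\vartheta(\e_j)\le c\,2^{-j}$.

(ii) Here $\psi$ is even, and $\psi'(y)=y-\sin(2\pi y)/\pi$ has exactly one positive zero $y_0$, which lies in $(\frac14,\frac12)$. Also $\psi''=1-2\cos(2\pi y)\le3$ everywhere, and $\psi''\ge1$ on $[y_0,1-y_0]$. Since $\psi(y+1)=\psi(y)+y+\frac12$, the envelope $\psi^{**}$ is constant on $[-y_0,y_0]$ and equals $\psi$ on $[y_0,1-y_0]$. So $m=0$ on the first interval, and $1\le m\le3$ on the second. For small $\e$, condition \eqref{three} holds with $r=\sqrt\e$ and $I=[y_0,y_0+r]$. The claim follows from \eqref{D} and H\"older's inequality on $I^*$.
\end{proof}

\end{document}
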